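# Extragradient-like method for coercive quasimonotone equilibrium problems on Hadamard manifolds: convergence without a Minty solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Liu proved that their extragradient-like method converges for solvable pseudomonotone equilibrium problems of Lipschitz type on Hadamard manifolds. We show that it can fail for quasimonotone problems, and we give a modification, built from the same convex subproblems, whose whole sequence converges to a solution. The bifunction is assumed to be quasimonotone, of Lipschitz type, upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. We also assume a coercivity condition, which holds for every bounded feasible set and every solvable pseudomonotone problem. No Minty solution is required, and the Lipschitz-type constant need not be known. On a bounded feasible set, accuracy ε is reached after O(ε⁻² log(1/ε)) subproblems. The method also solves Lipschitz quasimonotone variational inequalities on compact convex subsets of any Hadamard manifold.

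**MSC:** 47J20; 47J25; 65K15; 90C33

**Keywords:** Equilibrium problem; Quasimonotone bifunction; Minty solution; Extragradient method; Hadamard manifold

## 1 Introduction

Minimization problems, variational inequalities and Nash games can all be written as equilibrium problems [1]. Given a nonempty closed convex subset $E$ of a Hadamard manifold $\mathbb M$ and a bifunction $S:E\times E\to\mathbb R$ vanishing on the diagonal, one seeks $x\in E$ with

$$S(x,y)\ge 0,\quad \forall y\in E. \tag{EP}$$

A point $s\in E$ with $S(y,s)\le0$ for all $y\in E$ is called a *Minty solution*.

Colao et al. [2] developed the theory of (EP) on Hadamard manifolds, and Cruz Neto et al. [3] gave an extragradient method for it. Chen and Liu [4] carried the golden ratio scheme of Malitsky [5] and Hieu et al. [6] over to this setting. Their iteration is

$$x_n=\exp_{\bar x_n}\big(\varphi\exp_{\bar x_n}^{-1}x_{n-1}\big),\qquad \bar x_{n+1}=\operatorname{prox}_{\lambda_nS(\bar x_n,\cdot)}(x_n), \tag{1}$$

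with a suitable $\varphi\in(0,1)$ and adaptive nonincreasing stepsizes. By [4, Theorem 3.2], $\{x_n\}$ converges to a solution if one exists, $S$ is pseudomonotone and of Lipschitz type, and standard convexity and semicontinuity conditions hold. Further methods on Hadamard manifolds are due to Fan et al. [7] for pseudomonotone bifunctions, Sharma et al. [8] for monotone ones, and Després and Pischke [9] for strongly quasiconvex pseudomonotone ones.

In linear spaces, pseudomonotonicity has been relaxed by assuming that a Minty solution exists. Under that assumption Ye and He [10] and Strodiot et al. [11] obtained convergent projection methods with no monotonicity; see [12] for recent variants. Dang and Lan [13] proved an $O(\varepsilon^{-2})$ complexity bound when the solutions are Minty solutions. Liu and Yang [14] treated quasimonotone variational inequalities that have a Minty solution and only finitely many other zeros. In each case the distance to a Minty solution drives the proof.

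A quasimonotone problem on a compact set can, however, be solvable and have no Minty solution; see John [15], Aussel and Hadjisavvas [16], and Example 4.2 below. To our knowledge, no method of extragradient type has been proved to converge for such problems, even in $\mathbb R^2$.

We construct such a method under a coercivity condition. Its hypotheses are strictly weaker than those of [4, Theorem 3.2]. The proof has two new ingredients.

* We compare the trajectory with itself rather than with a solution. A maximum principle over pairs of iterates replaces the decreasing distance to a Minty solution.
* The averaging step in (1) uses an older iterate, chosen according to the scale on which the trajectory has moved. This makes the iterates a Cauchy sequence.

Some change to (1) is unavoidable, as Example 4.1 shows. The price of ours is that iteration $k$ solves $O(\log k)$ subproblems and stores $O(\log k)$ points.

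The other ingredients are classical. Approximating an implicit proximal step by a few explicit ones goes back to Nemirovski [17] and, for bifunctions, rests on Mastroeni's auxiliary problem principle [18]. Summable tolerances come from Rockafellar [19]. Induction over two time indices is familiar from the work of Crandall and Liggett [20] on accretive operators.

Section 2 collects the geometric facts we need. Section 3 contains the algorithm, its convergence and complexity, and the application to variational inequalities. Section 4 gives two examples.

## 2 Preliminaries

Throughout, $\mathbb M$ is a finite-dimensional Hadamard manifold with distance $d$. For $p,q\in\mathbb M$ and $t\in[0,1]$ we write $\gamma(p,q;t)=\exp_p(t\exp_p^{-1}q)$. The function $d^2$ is smooth on $\mathbb M\times\mathbb M$, and the gradient of $d^2(p,\cdot)$ at $y$ is $-2\exp_y^{-1}p$.

**Proposition 2.1** ([21, 22]) *For $p,q,y,z\in\mathbb M$ and $t\in[0,1]$,*

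$$d^2(\gamma(p,q;t),z)\le(1-t)d^2(p,z)+t\,d^2(q,z)-t(1-t)d^2(p,q), \tag{2}$$

$$d^2(p,y)+d^2(y,z)-d^2(p,z)\le2\langle\exp_y^{-1}p,\exp_y^{-1}z\rangle, \tag{3}$$

$$d^2(p,z)+d^2(q,y)-d^2(p,y)-d^2(q,z)\le2d(p,q)\,d(y,z). \tag{4}$$

By (2), closed balls are convex.

**Lemma 2.2** ([21, Sect. 2.2]) *Let $f:E\to\mathbb R$ be convex and lower semicontinuous, $x\in E$ and $\lambda>0$. Then $2\lambda f+d^2(x,\cdot)$ has a unique minimizer $p=\operatorname{prox}_{\lambda f}(x)$ on $E$, and*

$$2\lambda f(p)+d^2(x,p)+d^2(p,z)\le2\lambda f(z)+d^2(x,z),\quad\forall z\in E. \tag{5}$$

**Definition 2.3** The bifunction $S$ is *pseudomonotone* if $S(x,y)\ge0$ implies $S(y,x)\le0$. It is *quasimonotone* if $S(x,y)>0$ implies $S(y,x)\le0$.

**Definition 2.4** A vector field $V$ on $E$ is *quasimonotone* if the bifunction $\langle V(x),\exp_x^{-1}y\rangle$ is. It is *Lipschitz continuous* if $\|P_{y,x}V(x)-V(y)\|\le Ld(x,y)$ on $E$ for some $L$, where $P_{y,x}$ is parallel transport along the geodesic from $x$ to $y$.

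## 3 Main result

We use the following conditions.

* **(A1)** $S$ is quasimonotone, that is, $\min\{S(x,y),S(y,x)\}\le0$ for all $x,y\in E$.
* **(A2)** There is $\kappa>0$ such that $S(x,z)-S(x,y)-S(y,z)\le\kappa\,(d^2(x,y)+d^2(y,z))$ for all $x,y,z\in E$.
* **(A3)** $S(x,\cdot)$ is convex and lower semicontinuous for each $x\in E$.
* **(A4)** $S(\cdot,y)$ is upper semicontinuous for each $y\in E$.
* **(A5)** There are $o\in E$ and $R\ge0$ such that $S(y,o)\le0$ whenever $y\in E$ and $d(o,y)>R$.

*Remark 1* The hypotheses of [4, Theorem 3.2] imply (A1)–(A5). Pseudomonotonicity implies (A1), and subdifferentiability implies lower semicontinuity. Any solution $o$ of a pseudomonotone problem satisfies (A5) with $R=0$. Condition (A5) also holds whenever $E$ is bounded.

For a parameter $\rho>0$ and integers $k,j\ge0$, put

$$\varepsilon_k=\frac{\rho}{(k+1)(k+2)},\qquad \ell_k=\lfloor\log_2(k+1)\rfloor,\qquad \rho_j=2^{-j}\rho,\qquad t_j=\frac1{(j+2)(j+3)}.$$

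Then $\sum_k\varepsilon_k=\rho$, $\sum_jt_j=\frac12$ and $t_j\le\frac16$. The algorithm keeps an *anchor* $a_k^j$ for each scale $\rho_j$.

**Algorithm 3.1** (Extragradient-like algorithm with delayed averaging)

**Initialization:** Take $x_0\in E$, $\bar\lambda>0$ and $\rho>0$. Set $\lambda=\bar\lambda$, $y_{-1}=x_0$, and $a_0^j=x_0$ for all $j\ge0$.

**Iterative Steps:** For $k=0,1,2,\dots$, do the following.

**Step 1** Set $z_0=y_{k-1}$. For $i=0,1,2,\dots$, compute

$$z_{i+1}=\operatorname{prox}_{\lambda S(z_i,\cdot)}(x_k),\qquad g_i=d^2(x_k,z_i)-d^2(x_k,z_{i+1})-2\lambda S(z_i,z_{i+1}).$$

* If $g_i\le\varepsilon_k^2$, set $y_k=z_i$ and $\lambda_k=\lambda$, and go to Step 2.
* Otherwise, if $i\ge1$ and $g_i>\frac12g_{i-1}$, replace $\lambda$ by $\lambda/2$ and begin Step 1 again.

**Step 2** Let $j_k$ be the least $j\in\{0,\dots,\ell_k-1\}$ with $d(y_k,a_k^j)>\rho_j$, and let $j_k=\ell_k$ if there is none. Set

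$$x_{k+1}=\gamma\big(y_k,a_k^{j_k};t_{j_k}\big),\qquad a_{k+1}^j=\begin{cases}a_k^j,&j<j_k,\\ x_{k+1},&j\ge j_k.\end{cases}$$

*Remark 2* The algorithm uses neither $\kappa$ nor the data $o,R$ in (A5). Every anchor $a_k^j$ is one of $x_0,\dots,x_k$, and $a_k^j=x_k$ for $j\ge\ell_k$. Thus at most $\ell_k+1$ anchors are stored.

We call a run of the loop in Step 1 with a fixed $\lambda$ a *pass*, and we write

$$r_k=d(x_k,y_k),\qquad \sigma_k=r_k+\varepsilon_k,\qquad \lambda_*=\min\Big\{\bar\lambda,\frac1{8\kappa}\Big\},\qquad H=\log_2\frac{\bar\lambda}{\lambda_*}.$$

**Lemma 3.1** *Let (A2) and (A3) hold. Then Step 1 always terminates, $\lambda$ is halved at most $H$ times in the whole run, and $\lambda_*\le\lambda_k\le\bar\lambda$. For all $z\in E$,*

$$d^2(y_k,z)+r_k^2\le d^2(x_k,z)+2\lambda_kS(y_k,z)+2\varepsilon_kd(y_k,z)+\varepsilon_k^2, \tag{6}$$

$$2\lambda_kS(y_k,z)\ge-2\sigma_kd(y_k,z)-\varepsilon_k^2. \tag{7}$$

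*Proof* Consider one pass and put $w_i=d(z_i,z_{i+1})$. By (5) and the definition of $g_i$,

$$d^2(z_{i+1},z)+d^2(x_k,z_i)\le d^2(x_k,z)+2\lambda S(z_i,z)+g_i,\quad\forall z\in E. \tag{8}$$

The choice $z=z_i$ gives $w_i^2\le g_i$. For $i\ge1$, apply (5) to $z_i=\operatorname{prox}_{\lambda S(z_{i-1},\cdot)}(x_k)$ with $z=z_{i+1}$:

$$d^2(x_k,z_i)-d^2(x_k,z_{i+1})+w_i^2\le2\lambda\big(S(z_{i-1},z_{i+1})-S(z_{i-1},z_i)\big).$$

Subtracting $2\lambda S(z_i,z_{i+1})$ and using (A2), we get

$$g_i+w_i^2\le2\lambda\kappa(w_{i-1}^2+w_i^2)\le2\lambda\kappa(g_{i-1}+w_i^2).$$

If $4\lambda\kappa\le1$, this gives $g_i\le\frac12g_{i-1}$. So $\lambda$ is halved only when $\lambda>1/(4\kappa)$, which proves the claims about the stepsize. As long as a pass continues, $g_i\le2^{-i}g_0$. Hence every pass is finite, and Step 1 terminates.

At termination $z_i=y_k$ and $w_i\le\varepsilon_k$, so

$$d^2(z_{i+1},z)\ge(d(y_k,z)-w_i)^2\ge d^2(y_k,z)-2\varepsilon_kd(y_k,z).$$

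Now (8) gives (6). Inserting $d(x_k,z)\le d(y_k,z)+r_k$ in (6) gives (7). □

**Lemma 3.2** *Let (A2), (A3) and (A5) hold. Then all $x_k$ and $y_k$ lie within distance $\max\{R,d(o,x_0)\}+3\rho$ of $o$.*

*Proof* Put $b_k=\max\{R,d(o,x_0)\}+3\sum_{i<k}\varepsilon_i$, and suppose that $x_0,\dots,x_k$ lie within distance $b_k$ of $o$. If $d(o,y_k)>R$, then $S(y_k,o)\le0$, and (6) gives

$$(d(o,y_k)-\varepsilon_k)^2\le b_k^2+2\varepsilon_k^2.$$

Thus $d(o,y_k)\le b_{k+1}$, which is also true if $d(o,y_k)\le R$. The point $x_{k+1}$ lies on a geodesic from $y_k$ to one of $x_0,\dots,x_k$. By convexity of balls, $d(o,x_{k+1})\le b_{k+1}$. The claim follows by induction. □

The next lemma takes the place of a Minty solution.

**Lemma 3.3** *Let $\{x_k\}$ and $\{y_k\}$ be related by Step 2 and lie in a set of diameter at most $D$. Let $e_k\ge0$ with $e=\sum_ke_k<\infty$. Suppose that, for all $k,l\ge0$, at least one of the inequalities*

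$$d^2(y_k,y_l)+r_k^2\le d^2(x_k,y_l)+e_k,\qquad d^2(y_k,y_l)+r_l^2\le d^2(y_k,x_l)+e_l \tag{9}$$

*holds. Then*

$$\sum_{k=0}^\infty\Big(r_k^2+t_{j_k}d^2(y_k,a_k^{j_k})\Big)\le\frac{12}5(D^2+e). \tag{10}$$

*Proof* Let $\nu(k,j)\le k$ be the index at which the anchor $a_k^j$ was last set, so that $a_k^j=x_{\nu(k,j)}$. Define

$$\delta_k=(1-t_{j_k})\big(r_k^2+t_{j_k}d^2(y_k,a_k^{j_k})\big),$$

and, recursively,

$$Q_0=0,\qquad A_k^j=Q_{\nu(k,j)},\qquad Q_{k+1}=(1-t_{j_k})Q_k+t_{j_k}A_k^{j_k}+\delta_k. \tag{11}$$

We first show that

$$Q_k\le D^2+e,\quad\forall k\ge0. \tag{12}$$

With $s_k=\sum_{i<k}e_i$, set

$$p_{2k}=x_k,\qquad p_{2k+1}=y_k,\qquad u_{2k}=Q_k-s_k,\qquad u_{2k+1}=Q_k+r_k^2-s_{k+1},$$

and consider the symmetric function

$$W(n,m)=d^2(p_n,p_m)+u_n+u_m.$$

Suppose that $n=2k+2$, and write $t=t_{j_k}$ and $\nu=\nu(k,j_k)$. By (11) and $s_\nu\le s_{k+1}$,

$$u_n\le(1-t)u_{n-1}+t\,u_{2\nu}+t(1-t)d^2(p_{n-1},p_{2\nu}).$$

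Since $p_n=\gamma(p_{n-1},p_{2\nu};t)$, adding (2) with $z=p_m$ yields

$$W(n,m)\le(1-t)W(n-1,m)+t\,W(2\nu,m),\quad\forall m\ge0, \tag{13}$$

where $2\nu<n$.

Suppose instead that $n=2k+1$ and $m=2l+1$. Since $u_n-u_{n-1}=r_k^2-e_k$, and likewise for $m$, hypothesis (9) says that

$$W(n,m)\le\max\{W(n-1,m),W(n,m-1)\}. \tag{14}$$

Fix $N$ and let $U=\max_{n\le N}u_n$. As $u_0=0$, we have $W(0,m)\le D^2+U$ for $m\le N$. If $n,m\ge1$, then either one of them is even and (13) applies, by symmetry, or both are odd and (14) applies. Induction on $n+m$ therefore gives

$$W(n,m)\le D^2+U,\quad\forall n,m\le N.$$

Choose $n=m$ with $u_n=U$. Then $2U\le D^2+U$, so $U\le D^2$. This proves (12).

Next we recover $\sum_k\delta_k$ from (11). We claim that

$$A_k^0\le A_k^1\le A_k^2\le\dots\le Q_k. \tag{15}$$

This holds for $k=0$. If it holds for $k$, then $Q_{k+1}\ge A_k^{j_k}$ by (11). Step 2 keeps the terms with $j<j_k$ and replaces the others by $Q_{k+1}$, so (15) holds for $k+1$.

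Put $\Phi_k=\frac12Q_k+\sum_jt_jA_k^j$. Then $\Phi_0=0$ and $\Phi_k\le Q_k$. Fix $k$, and write $t=t_{j_k}$ and $\Delta=Q_k-A_k^{j_k}\ge0$. By (11) and (15),

$$Q_{k+1}-Q_k=\delta_k-t\Delta,\qquad A_{k+1}^{j_k}-A_k^{j_k}=\delta_k-t\Delta+\Delta,$$

$$A_{k+1}^j-A_k^j\ge\delta_k-t\Delta\quad(j>j_k).$$

With $\theta=\frac12+\sum_{j\ge j_k}t_j\in[\frac12,1]$, it follows that

$$\Phi_{k+1}-\Phi_k\ge\theta(\delta_k-t\Delta)+t\Delta\ge\tfrac12\delta_k.$$

Summing and using (12), we obtain $\sum_k\delta_k\le2(D^2+e)$. Since $1-t_{j_k}\ge\frac56$, this proves (10). □

**Lemma 3.4** *Suppose that the series in (10) has sum at most $B<\infty$. For every $j\ge0$, the sequence $\{x_k\}$ can be cut into at most*

$$2^{j+1}+\frac{B}{t_j\rho_j^2}$$

*blocks of consecutive terms, each contained in a closed ball of radius $\rho_j$. Consequently, $\{x_k\}$ and $\{y_k\}$ converge to the same point of $E$.*

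*Proof* We count the indices $k$ with $j_k\le j$. At most $2^{j+1}-1$ of them satisfy $j_k=\ell_k$. Each of the others contributes more than $t_{j_k}\rho_{j_k}^2\ge t_j\rho_j^2$ to the series. Start a block at $m=0$ and at every $m\ge1$ with $j_{m-1}\le j$. The number of blocks then obeys the stated bound.

Consider a block starting at $m$, and let $\mathcal B$ be the closed ball with center $x_m$ and radius $\rho_j$. We claim that, for each $k$ in the block, $a_k^j=x_m$ and the points $x_k$ and $a_k^i$ ($i\ge j$) lie in $\mathcal B$.

For $k=m$, all these points equal $x_m$. Suppose the claim holds for $k$ and that $k+1$ belongs to the same block. Then $j<j_k\le\ell_k$, so the definition of $j_k$ gives $d(y_k,a_k^j)\le\rho_j$. Thus both $y_k$ and $a_k^{j_k}$ lie in $\mathcal B$, and so does $x_{k+1}$. The anchor of level $j$ is unchanged, and every updated anchor equals $x_{k+1}$. This proves the claim.

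For each $j$ the last block is a tail of the sequence. Hence $\{x_k\}$ is a Cauchy sequence and converges in $E$. Since $\sum_kr_k^2\le B$, the sequence $\{y_k\}$ has the same limit. □

**Theorem 3.5** *Let (A1)–(A5) hold. For every choice of $x_0$, $\bar\lambda$ and $\rho$, the sequences $\{x_k\}$ and $\{y_k\}$ of Algorithm 3.1 converge to one and the same solution of (EP).*

*Proof* By Lemma 3.2, there is $D\ge\rho$ bounding the diameter of the set of all $x_k$ and $y_k$. For any $k,l$, condition (A1) gives $S(y_k,y_l)\le0$ or $S(y_l,y_k)\le0$. By (6), hypothesis (9) therefore holds with $e_k=3D\varepsilon_k$. Since $e=3D\rho\le3D^2$, Lemma 3.3 yields

$$\sum_{k=0}^\infty\Big(r_k^2+t_{j_k}d^2(y_k,a_k^{j_k})\Big)\le10D^2. \tag{16}$$

By Lemma 3.4, both sequences converge to some $x^*\in E$. Fix $z\in E$. Since $\sigma_k\to0$ and $\lambda_k\ge\lambda_*$, (A4) and (7) give

$$S(x^*,z)\ge\limsup_{k\to\infty}S(y_k,z)\ge0.$$

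Thus $x^*$ solves (EP). □

The proof also gives bounds in which neither the dimension nor the curvature appears.

**Theorem 3.6** *Let (A1)–(A5) hold, and let $D\ge\rho$ bound the diameter of the set of all $x_k$ and $y_k$. Let $G_0$ be the first value of $g_0$ computed by the algorithm, and put $G=\max\{G_0,7D^2\}$.*

(i) *For every $K\ge1$, an index $k<K$ minimizing $\sigma_k$ satisfies*

$$S(y_k,z)\ge-\frac{5D}{\lambda_*\sqrt K}\big(d(y_k,z)+\rho\big),\quad\forall z\in E.$$

(ii) *The number of subproblems solved in the first $K$ iterations is at most*

$$(K+H)\Big(2+\log_2\frac{GK^2(K+1)^2}{\rho^2}\Big).$$

(iii) *For every $j\ge0$, the sequence $\{x_k\}$ can be cut into at most $2^{j+1}+10(j+2)(j+3)D^2/\rho_j^2$ blocks of consecutive terms, each of diameter at most $2\rho_j$.*

*In particular, if $E$ is bounded, a point $y$ with $\inf_{z\in E}S(y,z)\ge-\varepsilon$ is found after $O(\varepsilon^{-2}\log(1/\varepsilon))$ subproblems.*

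*Proof* By (16), $(\sum_k\sigma_k^2)^{1/2}\le\sqrt{10}\,D+\rho\le5D$. Hence $\min_{k<K}\sigma_k\le5D/\sqrt K$, and (i) follows from (7) and $\varepsilon_k^2\le\sigma_k\rho$. Part (iii) is Lemma 3.4 with $B=10D^2$.

For (ii), note that in every pass

$$g_0=\max_{z\in E}\big\{d^2(x_k,y_{k-1})-d^2(x_k,z)-2\lambda S(y_{k-1},z)\big\}.$$

If $k=0$, then $y_{-1}=x_0$ and $\lambda\le\bar\lambda$ give $g_0\le(\lambda/\bar\lambda)G_0\le G_0$.

If $k\ge1$, put $h=d(x_k,y_{k-1})$. The right side of (7) is nonpositive and $\lambda\le\lambda_{k-1}$, so (7) at index $k-1$ remains true with $\lambda$ in place of $\lambda_{k-1}$. Writing $s=d(x_k,z)$, we obtain

$$g_0\le\max_{s\ge0}\big\{h^2-s^2+2\sigma_{k-1}(h+s)+\varepsilon_{k-1}^2\big\}=(h+\sigma_{k-1})^2+\varepsilon_{k-1}^2\le7D^2. \tag{17}$$

Thus $g_0\le G$ in every pass. If a pass ends at an index $I\ge1$, then $\varepsilon_k^2<g_{I-1}\le2^{1-I}G$. So each pass of iteration $k$ solves at most $2+\log_2(G/\varepsilon_k^2)$ subproblems. The first $K$ iterations contain at most $K+H$ passes, which proves (ii).

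The last assertion follows from (i) and (ii) with $D=\max\{\operatorname{diam}E,\rho\}$. □

*Remark 3* The intermediate points of Step 1 converge to $x^*$ as well. For large $k$ there is only one pass, and its total length is at most $\sqrt{g_0}/(1-2^{-1/2})+\varepsilon_k$. This tends to zero by (17).

*Remark 4* The only geometric facts used for Theorems 3.5 and 3.6 are (2), Lemma 2.2 and completeness. Both theorems therefore hold in every complete CAT(0) space, with convergence in the metric. In a Hilbert space this is norm convergence.

*Remark 5* For quasimonotone $S$, condition (A5) in Theorem 3.5 cannot be replaced by solvability. Take $E=\mathbb R$ and $S(x,y)=|x|(y-x)$. Then (A1)–(A4) hold and $0$ is the only solution. If $x_0<0$, all iterates stay in $(-\infty,x_0]$.

We now turn to the variational inequality of finding $x\in E$ with

$$F(x,y):=\langle V(x),\exp_x^{-1}y\rangle\ge0,\quad\forall y\in E. \tag{VI}$$

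If $\mathbb M=\mathbb R^n$ and $V$ is Lipschitz continuous, then $F$ satisfies (A2)–(A4). Theorem 3.5 then applies under (A1) and (A5), and each subproblem is the projection $z_{i+1}=P_E(x_k-\lambda V(z_i))$.

On a curved manifold $F(x,\cdot)$ need not be convex [23], so this reduction is unavailable. We use instead

$$S_V(x,y)=\tfrac12\big(d^2(Tx,y)-d^2(Tx,x)\big),\qquad Tx=\exp_x(-V(x)).$$

**Theorem 3.7** *Let $E$ be compact and convex, and let $V$ be Lipschitz continuous and quasimonotone on $E$. Then the sequences $\{x_k\}$ and $\{y_k\}$ of Algorithm 3.1, applied to $S_V$, converge to one and the same solution of (VI).*

*Proof* The map $V:E\to T\mathbb M$ is Lipschitz for the Sasaki metric, and $\exp$ is smooth. By compactness, $T$ is Lipschitz on $E$, say with constant $L'$. By (4),

$$S_V(x,z)-S_V(x,y)-S_V(y,z)\le d(Tx,Ty)\,d(y,z)\le L'd(x,y)\,d(y,z).$$

So $S_V$ satisfies (A2). It satisfies (A3) by (2), and Lemma 3.1 applies.

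Put $D=\operatorname{diam}E$ and $\psi_k=2\lambda_kS_V(y_k,\cdot)+d^2(x_k,\cdot)$. The stopping test in Step 1 says that $\psi_k(y_k)-\min_E\psi_k\le\varepsilon_k^2$. Moreover,

$$\operatorname{grad}\psi_k(y_k)=2\lambda_kV(y_k)-2\exp_{y_k}^{-1}x_k.$$

Since $E$ and $T(E)$ are compact and $\lambda_k\le\bar\lambda$, the Hessians of the $\psi_k$ are bounded on $E$ by a constant $2C$ independent of $k$. For $z\in E$ and $t=\varepsilon_k/\rho\le\frac12$, Taylor's formula gives

$$-\varepsilon_k^2\le\psi_k(\gamma(y_k,z;t))-\psi_k(y_k)\le t\langle\operatorname{grad}\psi_k(y_k),\exp_{y_k}^{-1}z\rangle+Ct^2D^2.$$

Dividing by $t$ and applying (3), we get

$$d^2(y_k,z)+r_k^2\le d^2(x_k,z)+2\lambda_kF(y_k,z)+e_k,\qquad e_k=\Big(\rho+\frac{CD^2}{\rho}\Big)\varepsilon_k. \tag{18}$$

The $e_k$ are summable and $F$ is quasimonotone, so (9) holds. By Lemmas 3.3 and 3.4, both sequences converge to some $x^*\in E$. Since $F$ is continuous and $\lambda_k\ge\lambda_*$, letting $k\to\infty$ in (18) gives $F(x^*,z)\ge0$. □

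## 4 Examples

Both examples are treated exactly. We take $\mathbb M=\mathbb R^2=\mathbb C$ with its real inner product, and $S(x,y)=\langle V(x),y-x\rangle$ with $V$ Lipschitz continuous. Conditions (A2)–(A4) then hold.

**Example 4.1** (Iteration (1) can fail under (A1)–(A5)) Fix $\varphi\in(0,1)$ and an initial stepsize $\lambda_1>0$ for (1). Let $P$ be the projection onto the closed unit disc, and set

$$V(x)=\frac{\mathrm i\,(x-Px)}{6\lambda_1}.$$

Then $S(x,y)=\omega(x)\langle\mathrm ix,y\rangle$ with $\omega\ge0$. The form $\langle\mathrm ix,y\rangle$ is antisymmetric, so (A1) holds on $E=\mathbb C$. Condition (A5) holds with $o=0$.

By (A2), the stepsizes of [4] satisfy $0<\inf_n\lambda_n\le\lambda_n\le\lambda_1$; see [4, Remark 3]. Start (1) from $x_0=\bar x_0=\bar x_1=2$, and put $h_n=|x_n|-1$ and $v_n=|\bar x_{n+1}-x_n|$. We claim that

$$h_n>0,\qquad|\bar x_n-x_n|\le h_n/2,\quad\forall n\ge1.$$

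This is true for $n=1$. If it holds for $n$, then $h_n/2\le|\bar x_n|-1\le3h_n/2$. Hence $ch_n\le v_n\le h_n/4$, with $c>0$ independent of $n$. Since $x_{n+1}$ lies between $x_n$ and $\bar x_{n+1}$, we get $h_{n+1}\ge3h_n/4$ and $|\bar x_{n+1}-x_{n+1}|\le h_n/4\le h_{n+1}/2$. The claim follows.

The increment $x_{n+1}-x_n=-(1-\varphi)v_n\,\mathrm i\bar x_n/|\bar x_n|$ is orthogonal to $\bar x_n$. Therefore

$$|x_{n+1}|^2-|x_n|^2\ge2\langle x_{n+1}-x_n,\,x_n-\bar x_n\rangle\ge-h_n^2/4,$$

and so

$$h_{n+1}\ge h_n(1-h_n/8). \tag{19}$$

Suppose that $x_n\to p$. Then $v_n\to0$, so $h_n\to0$, $|p|=1$ and $\bar x_n\to p$. The directions of the increments tend to $-\mathrm ip$, so convergence of $\{x_n\}$ forces $\sum v_n<\infty$. Thus $\sum h_n<\infty$, and (19) keeps $h_n$ bounded away from zero. This contradiction shows that (1) does not converge. Algorithm 3.1 converges on this problem by Theorem 3.5.

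**Example 4.2** (A problem with no Minty solution) The field below circulates along the parallel curves of a Reuleaux triangle. Let $\Theta$ be a closed equilateral triangle with vertices $c_1,c_2,c_3$. Let $E$ be a closed disc centered at $0$ that contains $\Theta$ in its interior. A *cevian* is a segment from a vertex to a point of the opposite side, the sides themselves included. Any two cevians meet.

Each $x\notin\Theta$ lies on exactly one line containing a cevian. Indeed, two of its barycentric coordinates have a nonnegative product, say $\alpha_2\alpha_3\ge0$. Then $x$ lies on the line through $c_1$ and $(\alpha_2c_2+\alpha_3c_3)/(\alpha_2+\alpha_3)$. Uniqueness holds because two distinct such lines meet only in $\Theta$.

Let $u(x)=(x-q)/|x-q|$, where $q$ is any point of this cevian; the choice of $q$ does not matter. Define

$$V(x)=\operatorname{dist}(x,\Theta)\,\mathrm i\,u(x)\quad(x\notin\Theta),\qquad V(x)=0\quad(x\in\Theta).$$

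*Lipschitz continuity.* On the double sector $\{\alpha_2\alpha_3\ge0\}$ we have $V(x)=\operatorname{dist}(x,\Theta)\,\mathrm i(x-c_1)/|x-c_1|$, with value $0$ at $c_1$. This map is $3$-Lipschitz because $\operatorname{dist}(x,\Theta)\le|x-c_1|$. The six closed convex sectors obtained from the three vertices cover the plane, so $V$ is $3$-Lipschitz.

*Quasimonotonicity.* If $x\in\Theta$, then $S(x,\cdot)=0$. For $x,y\notin\Theta$, let $q$ be a common point of their cevians. Then $x=q+au(x)$ and $y=q+bu(y)$ with $a,b>0$, and

$$\langle\mathrm iu(x),y-x\rangle=b\langle\mathrm iu(x),u(y)\rangle,\qquad\langle\mathrm iu(y),x-y\rangle=-a\langle\mathrm iu(x),u(y)\rangle.$$

These two numbers cannot both be positive.

*Absence of Minty solutions.* Suppose that $S(x,s)\le0$ for all $x\in E$. On the line of a given cevian, choose $x,x'\in E\setminus\Theta$ beyond its two ends. Since $u(x')=-u(x)$, the inequalities at $x$ and $x'$ force $s$ onto that line. The three side lines of $\Theta$ have no common point, so no such $s$ exists.

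The solution set is exactly $\Theta$. Outside $\Theta$ the field does not vanish, and at $x\in\partial E$ it is not normal to $\partial E$, because $\langle u(x),x\rangle>0$. Convergence theorems that assume pseudomonotonicity or a Minty solution do not apply to this problem. By Theorem 3.5, Algorithm 3.1 converges to a point of $\Theta$ from every starting point.

## 5 Conclusions

Under the Lipschitz-type, convexity and semicontinuity conditions of [4], pseudomonotonicity and solvability can be weakened to quasimonotonicity and the coercivity condition (A5), provided that iteration (1) is replaced by Algorithm 3.1. The whole sequence then converges to a solution, whether or not a Minty solution exists. On bounded sets the number of subproblems is within a logarithmic factor of the classical $O(\varepsilon^{-2})$ extragradient bound for problems with Minty solutions. We do not know whether this factor, or the logarithmic memory, can be removed.
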